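# A Short Proof of the Lewis–Pang Error Bound Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed proper convex function on $\Re^n$ whose zero sublevel set is nonempty, Lewis and Pang characterized the global error bound by directional derivatives along normals at the zeros of the function. We prove their theorem, with the same constant, by one argument that needs no separate necessity and sufficiency parts. Its three statements turn out to be a single family of inequalities, one for each normal ray, up to members that hold trivially. The same argument proves their theorem with an additional closed convex constraint set, under their projection or interiority condition and for constants at least one. In that case it also eliminates their use of the directional derivative of the projection map.

## 1 Introduction

Throughout, $f:\Re^n\to\Re\cup\{\infty\}$ is closed, proper and convex, and distances are Euclidean. Suppose that the set

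$$\mathcal S\equiv\{x\in\Re^n: f(x)\le 0\} \tag{1}$$

is nonempty. It has a *global error bound* with constant $\gamma>0$ if

$$\operatorname{dist}(x,\mathcal S)\le\gamma f(x)_+\quad\text{for all }x\in\Re^n, \tag{2}$$

where $a_+\equiv\max(0,a)$. The main theorem of Lewis and Pang [7, Theorem 1] says that (2) can be tested by directional derivatives at the zeros of $f$ alone. Their Theorem 2 treats a nonempty set

$$\mathcal S\equiv\{x\in\mathcal C: f(x)\le 0\}, \tag{3}$$

with $\mathcal C$ closed and convex. For $\gamma\ge1$, and under either of two conditions linking $\mathcal C$ to the domain of $f$, it gives a similar test for the bound

$$\operatorname{dist}(x,\mathcal S)\le\gamma\max\big(f(x)_+,\operatorname{dist}(x,\mathcal C)\big)\quad\text{for all }x\in\Re^n. \tag{4}$$

Our aim is a simpler proof of both results at full strength.

The closest precursor of these theorems is the characterization of weak sharp minima by Burke and Ferris [4, Theorem 2.6]. Later, Ng and Zheng [8] and Wu and Ye [10] gave directional derivative criteria in reflexive Banach spaces, and Zălinescu [11, Section 3.10] treated general Banach spaces. Burke and Deng [2, 3] obtained error bound results from a general theory of weak sharp minima. Another approach uses Ekeland's variational principle and slopes at infeasible points; see Azé and Corvellec [1], Cuong and Kruger [5], and the survey [9]. These works aim at greater generality. For the theorems as stated, the simplest proofs we know are the original ones, and our step-by-step comparison is with those only.

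The idea is to read the error bound one ray at a time. The normal rays of $\mathcal S$ cover its complement, and the distance to $\mathcal S$ is linear along each of them. On a given ray, (2) is therefore a lower bound on an infimum of quotients. That infimum is either infinite or exactly the directional derivative in the theorem.

The use of normal rays and nearest points comes from [4, 7], and the elementary facts we need are all present in [7]. Our contribution is to arrange them so that each theorem follows from one computation. For Theorem 1, whose original proof is already short, the saving is one of length and logical structure. For Theorem 2 it is larger, since a nontrivial differentiability theorem also drops out.

## 2 Preliminary Discussion

Two examples show the point that any proof must address: a normal ray need not start at a zero of $f$.

**Example 1.** On $\Re$, let $f(x)=x-1$ for $x\ge0$ and $f(x)=\infty$ for $x<0$. The set (1) is $[0,1]$. The ray leaving it to the left starts where $f=-1$. It places no restriction on $\gamma$, because $f$ is infinite along it.

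**Example 2.** On $\Re^2$, let $f$ equal $-1$ on the closed unit disc centered at $(0,1)$ and $\infty$ elsewhere. Let $\mathcal C$ be the horizontal axis, so that the set (3) is $\{0\}$. For small $\theta>0$, the point $(\sin\theta,1-\cos\theta)$ has distance $2\sin(\theta/2)$ from $\mathcal S$ and residual $2\sin^2(\theta/2)$. Thus (4) fails for every $\gamma$, although $f$ has no zeros to test. This is why the constrained theorem needs a side condition.

We write $\operatorname{dom}(f)$ for the set where $f$ is finite, and $\Pi_{\mathcal C}(x)$ for the point of $\mathcal C$ nearest to $x$. The normal and tangent cones of a convex set $K$ at $p\in K$ are

$$\mathcal N(p;K)\equiv\{d: d^T(y-p)\le0\ \text{ for all }y\in K\},\qquad \mathcal T(p;K)\equiv\operatorname{cl}\bigcup_{t>0}\frac{K-p}{t}.$$

We call $(p,d)$ a *normal pair* if $p\in\mathcal S$ and $0\ne d\in\mathcal N(p;\mathcal S)$. Its *ray* is $\{p+td:t>0\}$.

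We use two textbook facts, whose proofs are included for completeness.

**Normal rays.** *The rays of the normal pairs cover the complement of $\mathcal S$, and on each of them*

$$\operatorname{dist}(p+td,\mathcal S)=t\|d\|. \tag{5}$$

Indeed, expanding the square shows that for $t>0$,

$$d^T(y-p)\le0\quad\Longrightarrow\quad\|p+td-y\|\ge t\|d\|, \tag{6}$$

which gives (5). Given $x\notin\mathcal S$, take a nearest point $p$ of the nonempty closed set $\mathcal S$ and put $d=x-p$. For $y\in\mathcal S$, the function $\lambda\mapsto\|d-\lambda(y-p)\|^2$ on $[0,1]$ is least at $0$. Its derivative there, $-2d^T(y-p)$, is thus nonnegative, so $(p,d)$ is a normal pair.

**Difference quotients.** *If $f(p)=0$, then $f(p+td)/t$ is nondecreasing in $t>0$. Hence*

$$f'(p;d)\equiv\lim_{t\downarrow0}\frac{f(p+td)}{t}=\inf_{t>0}\frac{f(p+td)}{t}. \tag{7}$$

Indeed, convexity gives $f(p+td)\le(t/s)f(p+sd)$ for $0<t<s$. Infinite values are allowed in (7).

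## 3 Main Results

We treat the sets (1) and (3) in turn. Neither proof depends on the other.

### 3.1 The unconstrained case

**Theorem 1** (Lewis and Pang). *Suppose that $f$ is closed, proper and convex, that the set $\mathcal S$ in (1) is nonempty, and that $\gamma>0$. Then the following are equivalent.*

*(a) The bound (2) holds.*

*(b) $f'(p;d)\ge\gamma^{-1}\|d\|$ whenever $f(p)=0$ and $d\in\mathcal N(p;\mathcal S)$.*

*(c) $f'(p;d)\ge\gamma^{-1}\|d\|$ whenever $f(p)=0$ and $d\in\mathcal N(p;\mathcal S)\cap\mathcal T(p;\operatorname{dom}(f))$.*

**Proof.** The normal rays make up the set where $f>0$. So by (5), statement (a) says that

$$\inf_{t>0}\frac{f(p+td)}{t}\ \ge\ \gamma^{-1}\|d\| \tag{8}$$

for every normal pair. This inequality is trivial unless $f(p+sd)<\infty$ for some $s>0$. In that event $d\in\mathcal T(p;\operatorname{dom}(f))$, and letting $\lambda\downarrow0$ in

$$0<f(p+\lambda sd)\le(1-\lambda)f(p)+\lambda f(p+sd)$$

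gives $f(p)\ge0$, that is, $f(p)=0$. Hence it makes no difference whether (8) is imposed on all normal pairs, on those listed in (b), or on those listed in (c). On the last two families its left side is $f'(p;d)$, by (7). The direction $d=0$ imposes no condition in (b) or (c). Q.E.D.

**Remarks.** The proof in [7] is a cycle of implications. Necessity comes from a passage to the limit. Sufficiency comes from projecting onto $\mathcal S$, showing by contradiction that the projection is a zero of $f$, and applying the gradient inequality. Above, the identity (7) supplies both directions at once. The only step left is $f(p)=0$, a direct version of the observation in [7] about the projection.

The theorem identifies the best constant: with $\inf\emptyset=\infty$,

$$\inf_{x\notin\mathcal S}\frac{f(x)}{\operatorname{dist}(x,\mathcal S)}=\inf\{f'(p;d): f(p)=0,\ d\in\mathcal N(p;\mathcal S),\ \|d\|=1\}.$$

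The proof explains this equality ray by ray: the finite infima along normal rays are precisely the finite terms on the right.

### 3.2 The constrained case

The equivalence of (a) and (b) below is [7, Theorem 2]. Lewis and Pang mention that a third statement can be added, and we include it as (c).

**Theorem 2** (Lewis and Pang). *Suppose that $f$ is closed, proper and convex, that $\mathcal C$ is closed and convex, and that the set $\mathcal S$ in (3) is nonempty. Assume the projection condition*

$$\Pi_{\mathcal C}(\operatorname{dom}(f))\subseteq\operatorname{dom}(f) \tag{9}$$

*or the interiority condition*

$$\{x\in\mathcal C:f(x)<0\}\subseteq\operatorname{int}(\operatorname{dom}(f)). \tag{10}$$

*Then for $\gamma\ge1$ the following are equivalent.*

*(a) The bound (4) holds.*

*(b) Whenever $p\in\mathcal C$, $f(p)=0$ and $d\in\mathcal N(p;\mathcal S)$,*

$$\max\{f'(p;d),\ \operatorname{dist}(d,\mathcal T(p;\mathcal C))\}\ge\gamma^{-1}\|d\|. \tag{11}$$

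*(c) Inequality (11) holds for those pairs in (b) with $d\in\mathcal T(p;\operatorname{dom}(f))$.*

**Proof.** We may again ignore $d=0$. Restrict (4) to each normal ray, use (5), and divide by $t$. Statement (a) then says that

$$\inf_{t>0}\ \max\left\{\frac{f(p+td)}{t},\ \operatorname{dist}\Big(d,\frac{\mathcal C-p}{t}\Big)\right\}\ \ge\ \gamma^{-1}\|d\| \tag{12}$$

for every normal pair. The positive part has been omitted because the second entry is nonnegative.

*If $f(p)=0$, then (12) is (11).* As $t\downarrow0$, the first entry decreases to $f'(p;d)$. The sets $(\mathcal C-p)/t$ increase, since $\mathcal C-p$ is convex and contains $0$. So the second entry decreases to the distance from $d$ to their union, which is $\operatorname{dist}(d,\mathcal T(p;\mathcal C))$.

*If $f(p)<0$, then (12) holds automatically.* Only those $t$ with $x\equiv p+td\in\operatorname{dom}(f)$ need checking. Put $y=\Pi_{\mathcal C}(x)$. Under either (9) or (10), $f$ is finite at $p+\lambda(y-p)$ for small $\lambda>0$. By convexity it is negative there once $\lambda$ is small enough. Such a point lies in $\mathcal C$, hence in $\mathcal S$, so $d^T(y-p)\le0$. By (6), the second entry in (12) is

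$$\|x-y\|/t\ \ge\ \|d\|\ \ge\ \gamma^{-1}\|d\|.$$

Thus (a) and (b) are equivalent. For a pair listed in (b) but not in (c), the ray misses $\operatorname{dom}(f)$, so (12), and with it (11), is trivial. Q.E.D.

**Remarks.** The proof in [7] first differentiates $\operatorname{dist}(\cdot,\mathcal C)$, using the theorem that the directional derivative of $\Pi_{\mathcal C}$ at $p\in\mathcal C$ is the projection onto $\mathcal T(p;\mathcal C)$; see [6]. It then obtains necessity by applying Theorem 1 to an auxiliary function. That function can have too many zeros for Theorem 1 to give sufficiency, so the projection argument is run a second time.

The proof above needs neither the differentiability theorem nor Theorem 1, and it makes a single pass. Its case $f(p)<0$ adapts the segment argument of [7]. The formula for the derivative of the distance function is well known (see, for instance, [2]); here it is read off from the definition of the tangent cone.

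## 4 Conclusions

Both theorems follow from the covering of the infeasible region by normal rays and from convexity along lines. Theorem 1 can fail if either ingredient is missing.

Without convexity, take $f(x)=\min(x,1)$ on $\Re$. The set $\mathcal S$ is closed and convex, and (b) holds with $\gamma=1$, but (a) fails for every $\gamma$.

Without the covering, take the incomplete space of finitely supported real sequences with the $\ell^2$ inner product, and let $f(x)=(\sum_k x_k/k)^2$. This function is continuous and convex, and $\mathcal S$ is a closed hyperplane. A normal vector $d$ in this space is orthogonal to each $e_1-ke_k$, where the $e_k$ are the unit coordinate vectors. Hence $d_k=d_1/k$ for all $k$, and finite support forces $d=0$. So (b) holds trivially, while (a) fails at $te_1$ as $t\downarrow0$.

Our argument therefore does not replace the methods of [1, 11] in spaces where nearest points may fail to exist.
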